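# Row-aware randomized SVD at sublinear cost, without coherence assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximation from a few rows and columns is usually justified by assuming incoherent singular vectors, because a sample can miss a small block of large entries. We show that small sets of entries are the only obstruction, and we determine their size. For every $m\times n$ matrix $A$ and every $b\ge1$, a variant of the subsampled row-aware randomized SVD of Palitta and Portaro reads
$$(m+n)\,\mathrm{poly}(k,1/\varepsilon,L)+O(kL\,mn/b),\qquad L=\log(1+2/\delta),$$
entries and returns a matrix of rank at most $k$. Outside $b$ entries, its squared error is at most $(1+\varepsilon)\|A-A_k\|_F^2+\delta\|A\|_F^2$. The term $k\,mn/b$ is necessary for every algorithm, and nonadaptive sampling needs $n$ times as many entries. For matrices with bounded entries and for distance matrices we deduce bounds in the ordinary Frobenius norm, with a nearly optimal additive term.

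**Key words.** Randomized SVD, CUR decomposition, adaptive sampling, coherence, sublinear algorithms.

**AMS subject classifications.** 65F55, 68W20, 68Q17.

## 1. Introduction

The randomized singular value decomposition (RSVD) [2] approximates $A\in\mathbb R^{m\times n}$ through two products with thin matrices. Palitta and Portaro [1] observed that the first product can often be replaced by a small uniform sample of rows. Their method, Rsub-RSVD, is accurate in experiments with a sample size proportional to the target rank. Its analysis requires a sample size proportional to the coherence of $A$, which is rarely known and can be as large as $m$. Its second product still reads the whole matrix.

It is natural to ask what a few rows and columns can guarantee when nothing is assumed about $A$. In the Frobenius norm they guarantee nothing, since one unread entry may dominate the matrix. Existing relative-error bounds at sublinear cost therefore assume incoherence or structure such as positive semidefiniteness.

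That counterexample, however, spoils only one entry. Let $\|Z\|_{F,b}^2$ be the sum of the squared entries of $Z$ after the $b$ largest in modulus have been removed. Our main result is an algorithm that, for **every** matrix $A$, returns $\widehat A$ of rank at most $k$ such that
$$\|A-\widehat A\|_{F,b}^2\le(1+\varepsilon)\|A-A_k\|_F^2+\delta\|A\|_F^2 \tag{1.1}$$
with probability at least $9/10$. It reads $\mathrm{poly}(k,1/\varepsilon,L)$ rows and columns and $O(kL\,mn/b)$ further entries, where $L=\log(1+2/\delta)$. Since $\delta$ enters only through $L$, it can be set at the level of the working precision.

For instance, take $m=n$, fixed $k$ and $\varepsilon$, and $\delta=n^{-10}$. Then $O(n\log^3n)$ entries give a nearly optimal approximation on all but $n$ of the $n^2$ entries.

We also prove that the term $k\,mn/b$ cannot be improved by any algorithm. Adaptivity is essential: a sample fixed in advance needs $\Omega(n^2)$ entries in the example above. Finally, an entrywise bound on $A$ removes the exceptional entries. This gives new bounds for bounded matrices and for distance matrices in arbitrary metric spaces.

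Section 2 collects background material. Section 3 presents and analyzes the algorithm, and section 4 proves the lower bounds. Applications are in section 5 and conclusions in section 6. Appendices A and B contain the sampling estimates that we use.

We assume $A\ne0$ and $m\ge n\ge k$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$. A best rank-$k$ approximation of a matrix $Y$ is denoted by $Y_k$, and we write
$$A_k=U_1\Sigma_1V_1^T,\qquad E=A-A_k,\qquad\text{so that}\qquad A_k^TE=0 .$$
Positions in a matrix are denoted by $e=(i,j)$. Logarithms are natural and arithmetic is exact.

## 2. Background material and related works

Rsub-RSVD stores $s$ uniformly chosen rows in a matrix $\widetilde A$. It computes an orthonormal basis $P$ of $\mathrm{Range}(\widetilde A^T\Omega)$, with $\Omega$ Gaussian, and returns the SVD of $APP^T$. The bound in [1, Section 4] requires $s$ to be at least of order $m\,\mu(U_1)\log k$, where $\mu(U_1)$ is the largest squared row norm of $U_1$. A similar condition is imposed on the trailing singular vectors. Uniform sampling needs some such condition. It misses a given band of $m/(2s)$ rows with probability at least $1/2$, although this band contains a fraction $1/(2s)$ of all entries.

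We will replace the product $AP$ by the usual leverage-score approximation [3]. Let $P\in\mathbb R^{n\times d}$ have orthonormal columns and put $q_j=\|P(j,:)\|_2^2/d$. Draw $S\in\mathbb R^{n\times c}$ with independent columns, each equal, with probability $q_j$, to the $j$th coordinate vector divided by $\sqrt{cq_j}$. Repeat the draw until $P^TSS^TP\succeq\frac12I$, and set
$$\mathrm{LS}(P,c):=SS^TP\,(P^TSS^TP)^{-1}.$$
This matrix has at most $c$ nonzero rows, so multiplying $A$ by it reads at most $c$ columns. For $d=0$ it is the empty matrix. Its properties are given in Proposition B.1.

**Sublinear low-rank approximation.** The impossibility of unconditional norm bounds is discussed in [4]; see also the recent survey [5, Section 11.6.5]. Positive results assume incoherence [6, 7, 8] or positive semidefiniteness [9]. Additive error bounds are known for bounded entries or given sampling distributions [10, 11], and for distance matrices [12, 13]. When the factors are formed explicitly, the cost in these additive results is $m+n$ times a power of the inverse accuracy.

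The closest unconditional result that we know is the partial matrix completion of Kelner, Li, Liu, Sidford, and Tian [14]. From roughly $mk$ random entries, it recovers any rank-$k$ matrix on 99% of its rows and columns. In (1.1) the matrix is arbitrary, the error is nearly optimal, and the exceptional fraction can be as small as $1/n$ at nearly linear cost.

**Origins of the method.** Random entries of the residual are an established way of finding pivots in cross approximation [15, 16]. For matrices of exactly low rank, such schemes can be analyzed by counting rank increases [17]. That argument fails for any nonzero $E$.

Sampling proportionally to the full squared residual is due to Deshpande and Vempala [18], and it underlies randomly pivoted Cholesky and LU [19, 20]. For a general matrix it requires all entries. Our analysis borrows two further ideas: log-determinant potentials, as in online row sampling [21], and truncated sampling weights, as in clustering with outliers [22].

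## 3. Row-aware randomized SVD with probing

Our algorithm builds the row space one row at a time. Each new row is located by probing random entries of the current residual.

The probes follow a distribution $\nu$ on the positions. It may depend on the current approximation $\widehat A$, provided that $\nu_e>0$ whenever $A_e\ne\widehat A_e$. For (1.1), $\nu$ is uniform.

**Algorithm 1** (Rprobe-RSVD).

*Input:* access to the entries of $A$, integers $k,T,c,p$, and a rule for $\nu$.

*Output:* the SVD of a matrix $\widehat A$ of rank at most $k$.

Draw $t_*$ uniformly from $\{1,\dots,T\}$ and let $P$ be empty. For $t=1,\dots,T$:

1. Draw $\Gamma=\mathrm{LS}(P,c)$ and compute $Y=A\Gamma$. *(Reads $c$ columns.)*
2. Compute the truncated SVD of $Y$ and set $\widehat A=Y_kP^T$, in factored form.
3. If $t=t_*$, return $\widehat A$.
4. Draw $p$ independent positions from $\nu$. Select one of these draws, the *pivot*, with probability proportional to $(A-\widehat A)_e^2/\nu_e$. If all these numbers vanish, there is no pivot. *(Reads $p$ entries.)*
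5. If there is a pivot, orthogonalize its row of $A$ against $P$. If the result is nonzero, normalize it and append it to $P$. *(Reads one row.)*

The algorithm reads at most $T(n+cm+p)$ entries, or $T(m+cn+p)$ when applied to $A^T$. With uniform probes, its expected cost is $O((m+n)cT^2+kTp)$ flops. We stop at a random step because the error need not decrease monotonically: a new column sample may hit a large entry that was previously unseen.

The probes can miss almost all of the residual's norm. Hence the pivot rows need not follow, even approximately, the distribution used in [18]. We instead measure progress by a potential that no row can increase, and we discount each row according to the decrease it would produce.

Fix $\lambda>0$, which is used only in the analysis. For the current $P$, let
$$D=A(I-PP^T),\qquad X=A_k(I-PP^T),\qquad F=E(I-PP^T),$$
$$M=I+X^TX/\lambda,\qquad \Psi(P)=\log\det M\ge0 .$$
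Let $d_i^T$ be the $i$th row of $D$. Define its *gain* by
$$\theta_i=1-\frac{d_i^TM^{-1}d_i}{\|d_i\|_2^2}\in[0,1),$$
with $\theta_i=0$ if $d_i=0$. Finally, put
$$\Theta=\mathrm{diag}\big(\sqrt{1-\theta_i}\big),\qquad \beta^2=\|E\|_F^2+k\lambda .$$
None of these quantities depends on the fresh column sample $\Gamma$.

**Lemma 3.1** (Gains). *Processing row $i$ in line 5 decreases $\Psi$ by at least $\theta_i$. Moreover,*
$$\|\Theta D\|_F^2\le k\lambda+\|F\|_F^2. \tag{3.1}$$

*Proof.* The first claim is trivial if $d_i=0$. Otherwise, with $v=d_i/\|d_i\|_2$, the new $X$ is $X(I-vv^T)$. By Sylvester's determinant identity and the matrix determinant lemma, $\det M$ is multiplied by
$$1-v^TX^T(\lambda I+XX^T)^{-1}Xv=v^TM^{-1}v=1-\theta_i .$$
The claim follows from $\log(1-\theta_i)\le-\theta_i$.

Since $A_k^TE=0$, we have $D^TD=X^TX+F^TF$. Therefore
$$\|\Theta D\|_F^2=\sum_id_i^TM^{-1}d_i=\operatorname{tr}(M^{-1}X^TX)+\operatorname{tr}(M^{-1}F^TF).$$
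The matrix $M^{-1}X^TX$ has at most $k$ nonzero eigenvalues, all below $\lambda$. The second trace is at most $\|F\|_F^2$ because $M\succeq I$. ∎

The discounted bound survives both the column sampling and the truncation to rank $k$.

**Lemma 3.2** (Discounted residual). *Let $c\ge7T\log(2T)$. At every step,*
$$\|\Theta(A-\widehat A)\|_F\le\beta+\xi,$$
*where $\xi\ge0$ and $\mathbb E[\xi\mid P]\le6\beta\sqrt{T/c}$.*

*Proof.* From $P^T\Gamma=I$ we get $Y=AP+D\Gamma$ and $E\Gamma=EP+F\Gamma$. Hence
$$A-\widehat A=D+(Y-Y_k-D\Gamma)P^T ,$$
and the two summands have orthogonal row spaces. Since $A_k\Gamma$ has rank at most $k$,
$$\|Y-Y_k\|_F\le\|Y-A_k\Gamma\|_F=\|E\Gamma\|_F\le\|EP\|_F+\|F\Gamma\|_F .$$
Set $\xi=\|F\Gamma\|_F+\|\Theta D\Gamma\|_F$. Using $\|\Theta\|_2\le1$ and (3.1), we obtain
$$\|\Theta(A-\widehat A)\|_F^2\le k\lambda+\|F\|_F^2+(\|EP\|_F+\xi)^2\le(\beta+\xi)^2,$$
because $\|F\|_F^2+\|EP\|_F^2=\|E\|_F^2$.

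Given $P$, the matrices $F$ and $\Theta D$ are fixed. Both annihilate $P$ and have Frobenius norm at most $\beta$. Proposition B.1 and Jensen's inequality give $\mathbb E[\xi\mid P]\le2\beta\sqrt{8T/c}\le6\beta\sqrt{T/c}$. ∎

The next lemma is the central step. If the pivot has a small expected gain, then the discount matters only on a set of positions of very small probability.

**Lemma 3.3** (Probing). *Let $\nu$ be a positive probability distribution on a finite set, and let $x_e\ge0$, $\theta_e\in[0,1]$, and $p\ge2$. Draw $p$ independent elements from $\nu$ and select a pivot among the draws proportionally to $y_e=x_e/\nu_e$. Let $\gamma$ be the expected value of $\theta$ at the pivot, counted as zero if there is no pivot. If $6\gamma<1$, there are $\omega_e\in[0,1]$ such that*
$$\sum_e\nu_e\omega_e\le\frac{6\gamma}p,\qquad \sum_e(1-\omega_e)x_e\le\frac{G}{1-6\gamma},\qquad\text{where } G=\sum_e(1-\theta_e)x_e .$$

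*Proof.* Let $H$ be the sum of $y$ over $p-1$ independent draws. By symmetry, an element with $y_e>0$ is the pivot with probability
$$\pi_e=p\,\nu_e\,\mathbb E\left[\frac{y_e}{y_e+H}\right],$$
and $\gamma=\sum_e\pi_e\theta_e$. We will use $(1-1/p)^{p-1}\ge1/3$.

Suppose first that $\nu\{y>0\}<1/p$. Then $H=0$ with probability at least $1/3$, so $\pi_e\ge p\nu_e/3$ whenever $y_e>0$. The choice $\omega_e=\theta_e\mathbf 1_{\{y_e>0\}}$ satisfies both claims.

Otherwise, by continuity, there is $\tau>0$ such that
$$\sum_e\nu_e\min\{y_e/\tau,1\}=1/p .$$
Put $w_e=\nu_e\min\{y_e,\tau\}\le x_e$ and $W=\sum_ew_e=\tau/p$. We have $\nu\{y>\tau\}\le1/p$, so with probability at least $1/3$ all the $p-1$ draws satisfy $y\le\tau$.

Conditionally on this event, $H$ has mean at most $\tau$. Indeed, $\mathbb E[y\mid y\le\tau]\le\mathbb E[\min\{y,\tau\}]=\tau/p$. Jensen's inequality now gives
$$\pi_e\ge\frac{p\nu_e}{3}\cdot\frac{y_e}{y_e+\tau}\ge\frac{p\nu_e\min\{y_e,\tau\}}{6\tau}=\frac{w_e}{6W}.$$
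Consequently,
$$\sum_e\theta_ew_e\le6\gamma W. \tag{3.2}$$
Since $\sum_e(1-\theta_e)w_e\le G$, it follows that $W\le G/(1-6\gamma)$.

Choose $\omega_e=\theta_e\mathbf 1_{\{y_e>\tau\}}$. On $\{y>\tau\}$ we have $w_e=\tau\nu_e$, so (3.2) yields $\sum_e\nu_e\omega_e\le6\gamma/p$. On $\{y\le\tau\}$ we have $w_e=x_e$, so (3.2) also yields
$$\sum_e(1-\omega_e)x_e=G+\sum_{y_e\le\tau}\theta_ew_e\le G+6\gamma W\le\frac G{1-6\gamma}.\qquad∎$$

Combining the three lemmas gives our general bound.

**Theorem 3.4** (Deviation bound for Rprobe-RSVD). *Let $A$ be arbitrary, $p\ge2$, and $c\ge7T\log(2T)$. Let $\lambda>0$ and $u\ge1$ satisfy*
$$\alpha:=\frac{6u}T\sum_{j=1}^k\log\left(1+\frac{\sigma_j^2}\lambda\right)<1 .$$
*Let $\widehat A$ be the output of Algorithm 1 and $\nu$ the probing distribution associated with it. With failure probability at most $2/u$, there are $\omega_e\in[0,1]$ such that $\sum_e\nu_e\omega_e\le\alpha/p$ and*
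$$\sum_e(1-\omega_e)(A-\widehat A)_e^2\le\frac{\big(1+6u\sqrt{T/c}\big)^2}{1-\alpha}\,\big(\|A-A_k\|_F^2+k\lambda\big). \tag{3.3}$$

*Proof.* For the analysis, run all $T$ steps without stopping. This process is independent of $t_*$. Let $\gamma_t$ be the expected gain of the pivot row at step $t$, conditional on everything before the probes of that step.

The potential is nonnegative and starts at $\sum_{j\le k}\log(1+\sigma_j^2/\lambda)$. By Lemma 3.1, $\sum_t\mathbb E[\gamma_t]$ is at most this initial value. Hence $\mathbb E[6\gamma_{t_*}]\le\alpha/u$.

By Markov's inequality and Lemma 3.2, with failure probability at most $2/u$ we have, at step $t_*$,
$$6\gamma_{t_*}\le\alpha\qquad\text{and}\qquad\|\Theta(A-\widehat A)\|_F\le\big(1+6u\sqrt{T/c}\big)\beta .$$
Apply Lemma 3.3 on the support of $\nu$, with $x_e=(A-\widehat A)_e^2$ and $\theta_{(i,j)}=\theta_i$. Then $G=\|\Theta(A-\widehat A)\|_F^2$, and the residual vanishes outside the support. This proves the theorem. ∎

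To make the bound explicit, fix $\varepsilon,\delta\in(0,1)$ and choose
$$L=\log\Big(1+\frac2\delta\Big),\qquad T=\Big\lceil\frac{480kL}\varepsilon\Big\rceil,\qquad c=\Big\lceil T\max\Big\{\frac{960^2}{\varepsilon^2},\,7\log(2T)\Big\}\Big\rceil . \tag{3.4}$$
We have not optimized the constants.

Take $u=20$ and $\lambda=\delta\|A\|_F^2/(2k)$. By concavity, the initial potential is at most $kL$. Thus $\alpha\le\varepsilon/4$ and $6u\sqrt{T/c}\le\varepsilon/8$. Furthermore,
$$\frac{(1+\varepsilon/8)^2}{(1-\varepsilon/4)(1-\varepsilon/8)}\le1+\varepsilon ,$$
because the left side is convex on $[0,1]$, equals $1$ at $0$, and is below $2$ at $1$. The right side of (3.3) is therefore at most
$$(1-\varepsilon/8)\big[(1+\varepsilon)\|A-A_k\|_F^2+\delta\|A\|_F^2\big]. \tag{3.5}$$

**Theorem 3.5** (Near-optimality outside $b$ entries). *Let $A$ be arbitrary and let $b\in\{1,\dots,mn\}$. Use uniform probes, the parameters (3.4), and $p=\max\{2,\lceil\varepsilon mn/(4b)\rceil\}$. Then the output of Algorithm 1 satisfies (1.1) with probability at least $9/10$. Applied to $A^T$, the algorithm achieves this by reading*
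$$O\Big(Tm+T^2(\varepsilon^{-2}+\log T)\,n+kL\,\frac{mn}b\Big) \tag{3.6}$$
*entries.*

*Proof.* The weights in Theorem 3.4 satisfy $\sum_e\omega_e\le\alpha mn/p\le b$. Since they lie in $[0,1]$, the sum $\sum_e\omega_e(A-\widehat A)_e^2$ is at most the sum of the $b$ largest squared entries of $A-\widehat A$. Hence $\|A-\widehat A\|_{F,b}^2$ is at most the left side of (3.3), and (3.5) gives (1.1). The count (3.6) bounds $T(m+cn+p)$. ∎

**Remark 3.6.** The second term of (3.6) is quadratic in $k$. It can be traded against the third if rank $T$ is acceptable. Omit the truncation in line 2, so that Lemma 3.2 holds with $Y-Y_k$ replaced by zero. Before the last step, $Y$ is then needed only on the probed rows. The algorithm reads at most $Tn+cm+(c+1)Tp$ entries. For fixed $\varepsilon$, and up to logarithms, this is $k(m+n)+k^2mn/b$.

## 4. Optimality of the number of exceptional entries

The last term of (3.6) is optimal up to the factor $L$. This holds even for matrices of rank at most $k$, with unlimited computation and outputs of any rank.

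**Theorem 4.1** (Lower bound). *Let $k\le N\le mn/36$ and $0\le b\le kmn/(1152N)$. Consider any randomized adaptive algorithm that reads at most $N$ entries and returns a matrix $\widehat A$. There is a matrix $A$ of rank at most $k$, with entries in $[0,2]$ and $\|A\|_F^2\ge kmn/(144N)$, for which*
$$\|A-\widehat A\|_{F,b}^2\ge2^{-15}\|A\|_F^2$$
*with probability at least $1/2$.*

*Proof.* Let $h=\lfloor mn/(36N)\rfloor$, $h_1=\min\{h,m\}$, and $h_2=\lfloor h/h_1\rfloor$. The area $a=h_1h_2$ lies in $[h/2,h]$, so $a\ge mn/(144N)$. The matrix contains
$$\lfloor m/h_1\rfloor\lfloor n/h_2\rfloor\ge mn/(4a)\ge9N$$
disjoint blocks of size $h_1\times h_2$.

Choose $k$ distinct blocks uniformly at random. Fill each with a constant drawn independently and uniformly from $[1,2]$, and set all other entries to zero. Then $\operatorname{rank}(A)\le k$ and $ka\le\|A\|_F^2\le4ka$.

Consider the $l$th chosen block. Condition on the other chosen blocks, their values, and the algorithm's random choices. Run the algorithm with the $l$th block left empty. That block is uniform among at least $8N$ locations, so with probability at least $7/8$ this run does not touch it. In that case the algorithm returns the same output on $A$.

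The output of the modified run is independent of the block's value. Each of its entries is therefore within $1/32$ of that value with probability at most $1/16$. By Markov's inequality, the probability that at least half of the entries in the block are this close is at most $1/8$.

Thus, with probability at least $3/4$, the block contains at least $a/2$ entries with error above $1/32$. By Markov's inequality again, this happens for at least $k/2$ blocks with probability at least $1/2$.

Since $b\le ka/8$, at least $ka/8$ such entries remain after the removal of $b$ entries. Their squared errors sum to at least $2^{-13}ka\ge2^{-15}\|A\|_F^2$. Averaging over $A$ gives a fixed matrix with the stated property. ∎

Let $\delta<2^{-15}$, $k\le mn/36$, and $1\le b\le mn/1152$. By Theorem 4.1, any algorithm that achieves (1.1) with probability above $1/2$ reads $\Omega(\min\{mn,\,kmn/b\})$ entries, whatever the value of $\varepsilon$.

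### 4.1. Nonadaptive sampling

An algorithm is nonadaptive if the positions it reads are chosen independently of $A$. Examples are matrix completion from random entries and approximation from uniformly sampled rows and columns. Such algorithms lose a factor $n$.

**Theorem 4.2.** *Let $kn\le N\le mn/8$ and $b\le kmn^2/(72N)$. For any nonadaptive algorithm reading at most $N$ entries, there is $A\neq0$ of rank at most $k$ such that $\|A-\widehat A\|_{F,b}^2\ge2^{-14}\|A\|_F^2$ with probability at least $1/2$.*

*Proof.* Form $g=\lceil8N/n\rceil$ disjoint bands of $a=\lfloor m/g\rfloor\ge mn/(18N)$ rows. Choose $k$ distinct bands uniformly. In each of them repeat one row vector, all entries of these vectors being independent and uniform on $[1,2]$. Set the other entries to zero.

Call the intersection of a band and a column a segment. The algorithm touches at most a fraction $N/(gn)\le1/8$ of the segments, independently of $A$. On an untouched segment of a chosen band, each output entry is within $1/32$ of the true value with probability at most $1/16$.

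Hence, in expectation, at most a quarter of the $kan$ nonzero entries are approximated within $1/32$. With probability at least $1/2$, at least $kan/2$ of them have a larger error. The claim follows from $b\le kan/4$, $\|A\|_F^2\le4kan$, and averaging. ∎

## 5. Applications

We first discuss CUR decompositions. We then turn to classes of matrices for which no entry has to be excluded.

### 5.1. CUR decompositions

The output of Algorithm 1 is a CUR decomposition with a core of rank at most $k$. Indeed, the columns of $Y_k$ are combinations of the sampled columns of $A$, and the rows of $P^T$ are combinations of the pivot rows.

Palitta and Portaro [1, Section 5.1] report accurate DEIM-CUR approximations obtained from inaccurate SVDs. The next result proves such a statement for leverage-score selection; see [23] for the analysis of DEIM itself. The range error only has to be small compared with $\sigma_k$, and it may be far larger than the optimal error.

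**Proposition 5.1** (One more sweep). *Let $Q\in\mathbb R^{m\times k}$ have orthonormal columns and put $r=\|A-QQ^TA\|_F$. Let $\zeta\in(0,1]$ and $c\ge\max\{7k\log(2k),320k/\zeta\}$. Draw $\Omega=\mathrm{LS}(Q,c)$, let $P$ be an orthonormal basis of $\mathrm{Range}(A^T\Omega)$, and draw $\Gamma=\mathrm{LS}(P,c)$. The matrix $A'=A\Gamma P^T$ has rank at most $k$ and uses at most $c$ rows and $c$ columns of $A$. With probability at least $9/10$,*
$$\|A-A'\|_F^2\le(1+\zeta)^2r^2, \tag{5.1}$$
*and, if $\sigma_k>0$ and $\vartheta:=r/\sigma_k\le1/4$,*
$$\|A-A'\|_F^2\le(1+\zeta)(1+4\vartheta^2+4\zeta)\,\|A-A_k\|_F^2. \tag{5.2}$$

*Proof.* Put $\Pi=I-QQ^T$ and $D=A(I-PP^T)$. By Proposition B.1 and Markov's inequality, each of the four inequalities
$$\|\Omega^T\Pi K\|_F^2\le\zeta\|\Pi K\|_F^2\quad(K=A,\ U_1,\ E),\qquad\|D\Gamma\|_F^2\le\zeta\|D\|_F^2$$
fails with probability at most $1/40$. Assume that they all hold. Since $A-A'=D-D\Gamma P^T$, we have $\|A-A'\|_F^2\le(1+\zeta)\|D\|_F^2$.

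For every $K$ we have $\Omega^TK=Q^TK+\Omega^T\Pi K$. The rows of $Q\Omega^TA$ lie in $\mathrm{Range}(P)$, so
$$\|D\|_F^2\le\|A-Q\Omega^TA\|_F^2=r^2+\|\Omega^T\Pi A\|_F^2\le(1+\zeta)r^2 .$$
This proves (5.1).

Next, $\|\Pi U_1\|_F\le\|\Pi AV_1\|_F/\sigma_k\le\vartheta$. Thus the sine of the largest principal angle between the ranges of $Q$ and $U_1$ is at most $\vartheta$. Together with $U_1^TE=0$, this gives
$$\sigma_{\min}(\Omega^TU_1)\ge\sqrt{1-\vartheta^2}-\vartheta\ge\frac1{\sqrt2},\qquad\|\Omega^TE\|_F\le(\vartheta+\sqrt\zeta)\|E\|_F .$$
The identity $\Omega^TD=0$ can be written as
$$\Sigma_1V_1^T(I-PP^T)=-(\Omega^TU_1)^{-1}\Omega^TE(I-PP^T).$$
Therefore
$$\|D\|_F^2=\|\Sigma_1V_1^T(I-PP^T)\|_F^2+\|E(I-PP^T)\|_F^2\le\big(1+2(\vartheta+\sqrt\zeta)^2\big)\|E\|_F^2,$$
which implies (5.2). ∎

### 5.2. Matrices with an entrywise bound

Suppose that we know a matrix $B$ with $|A_e|\le B_e$ for all $e$. For matrices with bounded entries, $B$ is constant. We probe according to
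$$\nu_e=\frac{B_e^2+\widehat A_e^2}{\|B\|_F^2+\|\widehat A\|_F^2}. \tag{5.3}$$
Sampling from $\nu$ reads no entries of $A$. Nor does it require forming $\widehat A=\sum_l\hat\sigma_l\hat u_l\hat v_l^T$. Rejection sampling from the weights $\sum_l\hat\sigma_l^2\hat u_l(i)^2\hat v_l(j)^2$ produces a draw proportional to $\widehat A_{ij}^2$ in at most $k$ trials on average.

**Theorem 5.2** (Error in the full Frobenius norm). *Use (3.4), (5.3), and $p=\max\{8,\lceil2\varepsilon/\delta\rceil\}$. Then Algorithm 1 reads $(m+n)\,\mathrm{poly}(kL/\varepsilon)+O(kL/\delta)$ entries and, with probability at least $9/10$,*
$$\|A-\widehat A\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2+2\delta\|B\|_F^2 .$$

*Proof.* Let $Z=A-\widehat A$. We have $Z_e^2\le2(B_e^2+\widehat A_e^2)$ and $\|\widehat A\|_F^2\le2\|B\|_F^2+2\|Z\|_F^2$. Hence
$$Z_e^2\le\big(6\|B\|_F^2+4\|Z\|_F^2\big)\nu_e .$$
The weights of Theorem 3.4 satisfy $\sum_e\nu_e\omega_e\le\varepsilon/(4p)\le\min\{\varepsilon/32,\delta/8\}$, so
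$$\sum_e\omega_eZ_e^2\le\frac{3\delta}4\|B\|_F^2+\frac\varepsilon8\|Z\|_F^2 .$$
Adding this to (3.3) and using (3.5), we obtain
$$\|Z\|_F^2\le(1+\varepsilon)\|E\|_F^2+\delta\|A\|_F^2+\frac{3\delta}{4(1-\varepsilon/8)}\|B\|_F^2 .$$
The claim follows from $\|A\|_F\le\|B\|_F$. ∎

Here $1/\delta$ is added to the dimension instead of multiplying it. For an $n\times n$ matrix with entries in $[-1,1]$ and fixed $k$ and $\varepsilon$, reading $n\,\mathrm{polylog}(n)$ entries gives an additive squared error $O(n)$. At this cost, the bounds in [10, 11] give $n^2/\mathrm{polylog}(n)$. Theorem 4.1 with $b=0$ shows that an additive error of order $kmn/N$ is unavoidable after $N$ entries. The dependence on $\delta$ is therefore optimal up to logarithms.

One more sweep removes the additive term as well.

**Corollary 5.3** (Relative error). *Suppose that a number $\kappa$ with $\|B\|_F^2\le\kappa\sum_{j\ge k}\sigma_j^2$ is known, and put $L'=\log(2\kappa/\varepsilon)$. By reading $(m+n)\,\mathrm{poly}(kL'/\varepsilon)+O(kL'\kappa/\varepsilon^2)$ entries, one can compute $A'$ of rank at most $k$ such that*
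$$\|A-A'\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$$
*with probability at least $4/5$.*

*Proof.* Let $\zeta=\varepsilon/32$. Apply Theorem 5.2 with $\zeta$ in place of $\varepsilon$ and $\delta=\zeta^2/(2\kappa)$. Then apply Proposition 5.1 with $\mathrm{Range}(Q)\supseteq\mathrm{Range}(\widehat A)$. We have
$$r^2\le(1+\zeta)\|E\|_F^2+\zeta^2\big(\sigma_k^2+\|E\|_F^2\big).$$

If $\|E\|_F^2\ge\zeta\sigma_k^2$, then $r^2\le(1+\zeta)^2\|E\|_F^2$, and (5.1) gives the factor $(1+\zeta)^4\le1+\varepsilon$.

Otherwise $\vartheta^2\le\zeta(1+\zeta)^2\le2\zeta\le1/16$, and (5.2) gives the factor $(1+\zeta)(1+12\zeta)\le1+\varepsilon$. ∎

For fixed $k$ and $\varepsilon$, the cost is nearly linear as long as $\kappa=O(m+n)$. Neither a coherence bound nor a spectral gap is required. The linear dependence on $\kappa$ is necessary: for $k=1$ and $B\equiv2$, the matrix in Theorem 4.1 admits $\kappa=576N$.

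### 5.3. Distance matrices

Let $A_{ij}=\mathrm{dist}(x_i,y_j)$ for points in an arbitrary metric space. Relative error cannot be guaranteed at sublinear cost for this class [12]. Indyk, Vakilian, Wagner, and Woodruff [13] obtain the squared error $\|A-A_k\|_F^2+\eta\|A\|_F^2$ from $O((m+n)k/\eta)$ entries, and they prove that this count is optimal for that guarantee. A factor $1+\varepsilon$ in the first term separates $1/\eta$ from the dimension.

**Corollary 5.4.** *Let $A$ be a distance matrix, $\eta\in(0,1)$, and $L'=\log(2/\eta)$. By reading $(m+n)\,\mathrm{poly}(kL'/\varepsilon)+O(kL'/\eta)$ entries, one can compute $\widehat A$ of rank at most $k$ such that, with probability at least $4/5$,*
$$\|A-\widehat A\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2+\eta\|A\|_F^2 .$$

*Proof.* As in [13], read a uniformly random row $i_0$ and an independent uniformly random column $j_0$. By the triangle inequality,
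$$A_{ij}^2\le B_{ij}^2:=3\big(A_{ij_0}^2+A_{i_0j_0}^2+A_{i_0j}^2\big).$$
Since $\mathbb E\|B\|_F^2=9\|A\|_F^2$, we have $\|B\|_F^2\le90\|A\|_F^2$ with probability at least $9/10$. Apply Theorem 5.2 with $\delta=\eta/180$. ∎

Thus $\eta=1/n$ is attainable at nearly linear cost, whereas the earlier bound would require the whole matrix.

For $k\ge2$, the term $k/\eta$ is necessary in the range of Theorem 4.1. Take the matrices of that theorem with rank at most $k-1$ and add $2$ to every entry. The resulting matrices have rank at most $k$ and squared norm at most $16mn$. They are distance matrices, because distances in $[2,4]$ always satisfy the triangle inequality. Hence reading $N$ entries forces $\eta=\Omega(k/N)$.

## 6. Conclusions

Choosing rows by probing the residual removes the coherence assumption from the subsampled row-aware RSVD. Sampling columns removes its pass over the matrix. For every input, the resulting rank-$k$ approximation is nearly optimal outside a small set of entries. Once the probes dominate the cost, the size of this set is optimal up to the factor $L$. An entrywise bound on $A$ turns the result into a guarantee in the ordinary Frobenius norm.

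The algorithm does not locate the exceptional entries, and (1.1) is uninformative for matrices with fewer than $b$ nonzero entries. Our constants are large, and we have not studied rounding errors or practical performance. We leave open whether the factor $L$ can be removed, and whether the cost can be nearly linear in $k$ in all three terms of (3.6) at once.

## Appendix A

We use the lower matrix Chernoff bound.

**Theorem A.1** ([24, Theorem 1.1]). *Let $X_1,\dots,X_c$ be independent positive semidefinite $d\times d$ random matrices with $\|X_l\|_2\le\rho$ almost surely and $\sum_l\mathbb E[X_l]=I$. For $x\in[0,1)$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_lX_l\Big)\le1-x\Big)\le d\left(\frac{\exp(-x)}{(1-x)^{1-x}}\right)^{1/\rho}.$$

## Appendix B

The following estimate is a standard consequence of leverage-score sampling [3]. We prove it in the form needed above.

**Proposition B.1.** *Let $P\in\mathbb R^{n\times d}$ have orthonormal columns, $d\le T$, and $c\ge7T\log(2T)$. Each draw in the definition of $\Gamma=\mathrm{LS}(P,c)$ is accepted with probability at least $1/2$. Moreover, $P^T\Gamma=I$, and every fixed matrix $K$ with $KP=0$ satisfies*
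$$\mathbb E\|K\Gamma\|_F^2\le\frac{8T}c\|K\|_F^2 .$$

*Proof.* The case $d=0$ is trivial, and $P^T\Gamma=I$ follows from the definition. The matrix $P^TSS^TP$ has mean $I$ and is a sum of $c$ independent positive semidefinite matrices of norm $d/c$. By Theorem A.1 with $x=1/2$, a draw is rejected with probability at most $d\exp(-0.15\,c/d)\le1/2$.

For a single draw, $KSS^TP$ is an average of $c$ independent matrices of the form $K(:,j)P(j,:)/q_j$, each with mean $KP=0$. Thus
$$\mathbb E\|KSS^TP\|_F^2=\frac1c\sum_{j:\,q_j>0}\frac{\|K(:,j)\|_2^2\,\|P(j,:)\|_2^2}{q_j}\le\frac dc\|K\|_F^2 .$$
Conditioning on acceptance increases this expectation by a factor of at most $2$. For an accepted draw, $\|K\Gamma\|_F\le2\|KSS^TP\|_F$. ∎
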